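\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Exact interpolation of images with finitely many grey values\\ by incompressible Sobolev flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The question is studied whether one image can be transported exactly onto another by a divergence-free $W^{1,p}$ flow field, $1<p<\infty$. The images are defined on a cube in $\mathbb R^d$, $d\ge2$, and take finitely many grey values. The cost of transporting an image to a reference image with the same histogram is bounded from below and from above by two series, both built from the capacities of local volume fractions. The bounds do not coincide in general, but they determine the critical Sobolev exponent of every such image. It follows that all pairs of such images in $BV$ with equal histograms can be matched if and only if $p<d$. In particular, the planar $H^1$ model of image interpolation is a borderline case: an explicit set of finite perimeter cannot be reached from a square of the same area. For this model and these pairs, the worst-case order of the optimal value is shown to be $\lambda\log(1/\lambda)$ as the regularization parameter $\lambda$ tends to zero.
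\end{abstract}

\section{Introduction}

One way to interpolate between two images is to find a flow field that carries the first image to the second, and to read off the states in between. Borz\`i, Ito and Kunisch \cite{BIK} cast this as optimal control of a transport equation. Chen and Lorenz \cite{CL} developed the model for $BV$ images and divergence-free fields. They proved that minimizers exist under an $H^3$ penalty and computed with an $H^1$ penalty. Their more accurate algorithm aims at the mismatch without any penalty. Existence of minimizers is now known for much rougher fields \cite{JU}, and $H^1$ penalties are also used in image registration \cite{MB}. These works leave open whether the second image can be reached at all. An incompressible flow preserves the histogram, so the question is what else it preserves. This reachability problem was recently posed in \cite[Problem~8]{EIB}.

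For very rough fields the histogram is the only obstruction for binary images. Yao and Zlato\v s \cite{YZ} transport a rectangle onto any subset of the square with the same area, using fields in $W^{s,p}$ with $s<1/p$. For fields in $W^{1,p}$, $p>1$, the estimates of Crippa and De Lellis \cite{CDL} give a further obstruction. Bru\`e and Nguyen \cite{BN} showed that a derivative of logarithmic order $p$ is propagated, and that this order is sharp. However, every $BV$ image has this regularity. In the other direction, $W^{1,p}$ flows can change the topology of a set \cite{ACM}, and for a range of $p$ they realize a baker's map \cite{EZ}. A binary image with $2^N\times2^N$ pixels can be unmixed up to an error $\kappa$ at cost $C\kappa^{-1+1/p}N^{2-1/p}$ \cite{YZ}. This bound diverges as $\kappa\to0$ and as $N\to\infty$. Hence these results do not decide the question even for sets of finite perimeter.

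In this paper we show that reachability is governed by capacity. We work on a cube in $\mathbb R^d$, $d\ge2$, with finitely many grey values and $1<p<\infty$. To an image we attach a sequence $(a_n)$, the average capacity of its minority phase at scale $2^{-n}$. To reach the image from a reference image with the same histogram,
\[
\sum_n n^{p-1}a_n<\infty\quad\text{is necessary,}\qquad\text{and}\qquad \sum_n a_n^{1/p}<\infty\quad\text{is sufficient}
\]
(Theorems \ref{thm:nec} and \ref{thm:suf}). A logarithmic gap remains between the two conditions. It is small enough to determine the critical exponent $p$ of every image (Corollary~\ref{cor:crit}) and to settle the case of $BV$ images: equal histograms suffice for all of them exactly when $p<d$ (Theorem~\ref{thm:bv}). For the planar $H^1$ model we also find the sharp worst-case behaviour of the optimal value as the regularization parameter tends to zero (Theorem~\ref{thm:tik}).

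The lower bound follows pairs of particles and the logarithm of their distance, as in \cite{CDL} and \cite{BOS}. It treats the two particles unequally. This idea comes from the asymmetric Lusin--Lipschitz inequality of Bru\`e, Colombo and De Lellis \cite[Proposition~1.7]{BCD}, which holds in an open range of exponents. We need an integrated estimate at the endpoint, including $p=d$. The upper bound works scale by scale, as the constructions in \cite{Br,YZ,ACM} do. Its new ingredient is an exact exchange of two small cubes at a cost given by their capacity.

\section{Modeling}

Let $d\ge2$, $1<p<\infty$ and $\Omega=(0,1)^d$. We fix a set $\mathcal G\subset\mathbb R$ of $q$ grey values, with $0,1\in\mathcal G$. An \emph{image} is a measurable function $u:\Omega\to\mathcal G$, and its \emph{histogram} consists of the volumes $|\{u=\gamma\}|$, $\gamma\in\mathcal G$. Null sets are ignored. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $p$ and $\mathcal G$.

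A field $b$ is \emph{admissible} if $b\in L^1(0,1;W^{1,p}_0(\Omega)^d)$ and $\operatorname{div}b=0$. Fields and images are extended by zero to $\mathbb R^d$. We write $S(u,b)=w(1)$, where $w$ is the bounded weak solution of
\begin{equation}\label{eq:transport}
\partial_tw+b\cdot\nabla w=0,\qquad w(0)=u.
\end{equation}
The cost of a field and the distance of two images are
\[
\cost(b)=\int_0^1\|\nabla b(t)\|_{L^p}\,dt,\qquad D_p(u,v)=\inf\{\cost(b):S(u,b)=v\}\in[0,\infty].
\]
Thus $u$ and $v$ can be matched exactly if and only if $D_p(u,v)<\infty$.

Let $\D_n$ be the family of dyadic cubes in $\Omega$ with side $2^{-n}$. We call $n$ their \emph{generation}. The fraction of a cube $Q$ which does not carry its most frequent grey value is
\[
\theta_Q(u)=\min_{\gamma\in\mathcal G}\frac{|Q\cap\{u\ne\gamma\}|}{|Q|}.
\]
We call $Q$ \emph{pure} if $\theta_Q(u)=0$ and \emph{mixed} otherwise. Set $c_p(0)=0$ and, for $0<\theta\le1$,
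\[
c_p(\theta)=\begin{cases}\theta^{1-p/d}&\text{if }p<d,\\ (d+\log(1/\theta))^{1-d}&\text{if }p=d,\\ 1&\text{if }p>d.\end{cases}
\]
For small $\theta$ this is comparable to the $p$-capacity of a ball of volume $\theta$ in the concentric unit ball. The function $c_p$ is nondecreasing, concave and bounded by $1$.

\begin{definition}
The \emph{profile} of an image $u$ is the sequence
\[
a_n(u)=a_{n,p}(u)=\sum_{Q\in\D_n}|Q|\,c_p(\theta_Q(u)),\qquad n\ge0.
\]
Moreover, we put
\[
W_p(u)=\Big(\sum_{n\ge0}(n+1)^{p-1}a_n(u)\Big)^{1/p},\qquad V_p(u)=\sum_{n\ge0}a_n(u)^{1/p}.
\]
\end{definition}

The number $\theta_Q(u)$ is at least the mean of the corresponding numbers for the children of $Q$. Hence Jensen's inequality gives
\begin{equation}\label{eq:jensen}
a_{n+1}(u)\le a_n(u)\le c_p(\Theta_n(u)),\qquad\text{where }\ \Theta_n(u)=\sum_{Q\in\D_n}|Q|\,\theta_Q(u).
\end{equation}
By Lebesgue's differentiation theorem, $\Theta_n(u)\to0$.

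Next we define the reference image. Order the $2^d$ children of every dyadic cube in the same way. The resulting lexicographic order gives a measure-preserving map $\zeta:\Omega\to(0,1)$ which identifies dyadic cubes with intervals. The \emph{sorted image} is $u^*=\varphi\circ\zeta$, where $\varphi$ is the nondecreasing rearrangement of $u$. It depends only on the histogram of $u$. It has at most $q-1$ mixed cubes in each generation, so $W_p(u^*)\le C$. The next two sections prove
\begin{equation}\label{eq:main}
c\,W_p(u)-C\ \le\ D_p(u,u^*)\ \le\ C\,V_p(u).
\end{equation}

The functional of \cite{BN} corresponds to $W_p^p$ with $c_p(\theta)$ replaced by $\theta$. The difference matters for dilute images, because moving a small object forces the surrounding material to move as well.

\section{Analysis of Reachability}

We first collect some properties of $D_p$. Then we prove an inequality for weighted pairs of points and integrate it along the flow.

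\subsection{Basic Theory of Flows}

We use the following result of DiPerna and Lions \cite{DL}, see also \cite{Am}. An admissible field has a flow $\Phi_t$ such that $t\mapsto\Phi_t(x)$ is an absolutely continuous integral curve of $b$ starting at $x$, for almost every $x$. Each $\Phi_t$ is a measure-preserving bijection of $\Omega$ up to null sets. The function $u\circ\Phi_t^{-1}$ is the unique bounded weak solution of \eqref{eq:transport}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $D_p$ is symmetric and satisfies the triangle inequality. For $\varepsilon>0$, every admissible field can be reparametrized in time so that $\|\nabla b(t)\|_{L^p}\le\cost(b)+\varepsilon$ for almost all $t$.
\item[(b)] Let $u=v$ outside finitely many disjoint cubes $Q_k\subset\Omega$, and let $u_k,v_k$ be the restrictions to $Q_k$, rescaled to $\Omega$. Then $D_p(u,v)^p\le\sum_k|Q_k|\,D_p(u_k,v_k)^p$.
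\item[(c)] $D_p$ is lower semicontinuous with respect to $L^1$-convergence of both images.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we reverse and concatenate fields. As the new time we use the normalized integral $\int_0^t(\|\nabla b\|_{L^p}+\varepsilon)$. For (b) we reparametrize as in (a), rescale the fields to the cubes $Q_k$ and add them.

For (c) let $u^k\to u$, $v^k\to v$ and $D_p(u^k,v^k)\to D<\infty$. Choose $b^k$ with $S(u^k,b^k)=v^k$ and $\|\nabla b^k(t)\|_{L^p}\le D+o(1)$. A subsequence converges weakly in $L^p(0,1;W_0^{1,p})$ to an admissible $b$ with $\cost(b)\le D$. The solutions $w^k$ are bounded, and $t\mapsto\int w^k(t)\psi$ is Lipschitz uniformly in $k$ for each test function $\psi$. The space $L^\infty(\Omega)$ embeds compactly into $W_0^{1,p}(\Omega)^*$. By the Arzel\`a--Ascoli theorem a subsequence of $w^k$ converges to some $w$ in $C([0,1];W_0^{1,p}(\Omega)^*)$. Hence $w^kb^k\to wb$ in distributions, and $S(u,b)=v$.
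\end{proof}

\subsection{An Inequality for Couplings}

Fix an integer $K\ge1$. No constant below depends on $K$. For $1\le j\le K$ let
\[
\kappa_j=2^{-j(d-p)}\ \text{ if }p<d,\qquad \kappa_j=j^{-d}\ \text{ if }p=d,\qquad \kappa_j=\delta_{jK}\ \text{ if }p>d.
\]
Then $\sum_j\kappa_j\le C$. Put $c_{p,K}(\theta)=\sum_j\kappa_j\min(1,2^{jd}\theta)$. Splitting this sum where $2^{jd}\theta$ passes $1$, we obtain
\begin{equation}\label{eq:cpk}
c_{p,K}(\theta)\le C\,c_p(\theta),\qquad \lim_{K\to\infty}c_{p,K}(\theta)\ge c\,c_p(\theta).
\end{equation}

\begin{definition}
A \emph{coupling} is a measure $\pi=\sum_{j\le K}\kappa_j\pi_j$ on $\Omega\times\Omega$, where each $\pi_j\ge0$ has a bounded density and satisfies
\[
\pi_j(X\times\Omega)\le|X|,\qquad \pi_j(\Omega\times X)\le2^{jd}|X|
\]
for all measurable $X\subset\Omega$. We set
\[
L(x,y)=1+\log_2\frac{\sqrt d}{|x-y|}\ge1,\qquad H(\pi)=\int L^p\,d\pi.
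\]
\end{definition}

The next lemma contains the only step of the lower bound in which the three ranges of $p$ need separate computations.

\begin{lemma}\label{lem:weights}
There are numbers $w_{ij}>0$, $i,j\ge1$, with $\sum_iw_{ij}\le C$ such that, for all $n\ge1$ and $s>0$,
\begin{equation}\label{eq:weights}
\sum\kappa_j\,2^{d\min(i,j)-i}\,(n-i+1)^{p-1}\le Cs^{p-1}.
\end{equation}
Here the sum runs over all $i\le n$ and $j\le K$ with $w_{ij}2^i(n-i+1)<s$.
\end{lemma}

\begin{proof}
We take $w_{ij}=\omega_i/\rho_{ij}$, where
\[
\begin{array}{lll}
p<d:&\omega_i=1,&\rho_{ij}=2^{\varepsilon|i-j|}\ \text{ with }2p\varepsilon=\min(p,d-p),\\[3pt]
p=d:&\omega_i=1/i,&\rho_{ij}=(j/i)^{1/4}\text{ for }j\ge i,\quad\rho_{ij}=2^{(i-j)/4}\text{ for }j<i,\\[3pt]
p>d:&\omega_i=2^{-i(p-d)/(p-1)},&\rho_{ij}=1.
\end{array}
\]
In each case $\rho_{ij}\ge1$ and $\sum_iw_{ij}\le C$. Put
\[
t_i=\omega_i2^i(n-i+1),\qquad e_{ij}=\kappa_j2^{d\min(i,j)-ip}\omega_i^{1-p}.
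\]
The summand in \eqref{eq:weights} is $e_{ij}t_i^{p-1}$, and it occurs when $t_i<s\rho_{ij}$.

For $p<d$ we have $e_{ij}\le2^{-2p\varepsilon|i-j|}$. For $p=d$ we have $e_{ij}=i^{d-1}j^{-d}$ if $j\ge i$, and $e_{ij}\le(1+i-j)^{d-1}2^{-d(i-j)}$ if $j<i$. For $p>d$ we have $e_{ij}\le\kappa_j$. In all cases $\sum_je_{ij}\rho_{ij}^p\le C$, where for $p=d$ we use $3d/4>1$.

If $t_i<s\rho_{ij}$, then $1\le\rho_{ij}^p\min(1,(s/t_i)^p)$. So the sum in \eqref{eq:weights} is at most
\[
C\sum_{i\le n}t_i^{p-1}\min\big(1,(s/t_i)^p\big).
\]
For $i+k\le n$ we have $t_{i+k}/t_i\ge2^{ck}(1+k)^{-2}$. Hence each interval $[2^ls,2^{l+1}s)$, $l\in\mathbb Z$, contains $t_i$ for at most $C$ indices $i$. The last sum is therefore at most $Cs^{p-1}\sum_l\min(2^{l(p-1)},2^{-l})\le Cs^{p-1}$.
\end{proof}

\begin{lemma}\label{lem:key}
For every $b\in W^{1,p}_0(\Omega)^d$ and every coupling $\pi$,
\begin{equation}\label{eq:key}
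\int L(x,y)^{p-1}\,\frac{|b(x)-b(y)|}{|x-y|}\,d\pi\le C\,\|\nabla b\|_{L^p}\,H(\pi)^{1-1/p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f=|\nabla b|$. We write $f_R$ for the mean of $f$ over $R$ and $\M f$ for the Hardy--Littlewood maximal function.

\emph{Step 1: stopping cubes.} A dyadic cube $R\ne\Omega$ is called a stopping cube if, for some $l\in\mathbb Z$, it is a maximal dyadic cube with $f_R>2^l$. Put $g_R=f_R$ for stopping cubes and $g_R=0$ for all other dyadic cubes. The stopping cubes of level $l$ are disjoint, satisfy $f_R\le2^{d+l}$, and lie in $\{\M f>c2^l\}$. By the maximal theorem,
\begin{equation}\label{eq:packing}
\sum_Rg_R^p\,|R|\le C\sum_l2^{lp}\,|\{\M f>c2^l\}|\le C\|f\|_{L^p}^p.
\end{equation}

\emph{Step 2: a pointwise bound.} Given $x\ne y$, define $m\ge0$ by $2^{-m-1}<|x-y|_\infty\le2^{-m}$. Then $m+1\le L(x,y)\le C(m+1)$. Let $Q_k\in\D_k$ contain $y$. The Poincar\'e inequality and telescoping give, for almost all $x$ and $y$,
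\[
|b(x)-b_{Q_m}|\le C2^{-m}\M f(x),\qquad |b(y)-b_{Q_m}|\le C\sum_{k\ge m}2^{-k}f_{Q_k}.
\]
Suppose that $2^l<f_{Q_k}\le2^{l+1}$, and let $k'\le k$ be the least index with $f_{Q_{k'}}>2^l$. Then $f_{Q_k}\le2f_{Q_{k'}}$. If $k'\le m$, then $f_{Q_{k'}}\le C\M f(x)$. If $k'>m$, then $Q_{k'}$ is a stopping cube. Thus $f_{Q_k}\le C\M f(x)+2\sum_{m<k'\le k}g_{Q_{k'}}$, and summation yields
\begin{equation}\label{eq:pointwise}
\frac{|b(x)-b(y)|}{|x-y|}\le C\M f(x)+C\sum_{i\ge1}2^{-i}g_{Q_{m+i}}.
\end{equation}

\emph{Step 3: integration.} We multiply \eqref{eq:pointwise} by $(m+1)^{p-1}$, integrate with respect to $\kappa_j\pi_j$, and sum over $j$. By Young's inequality and the bound on the first marginals, the term with $\M f$ contributes at most $C(H(\pi)+\|f\|_{L^p}^p)$. The terms with $g_{Q_{m+i}}\le w_{ij}2^i(m+1)$ contribute at most $CH(\pi)$, because $\sum_iw_{ij}\le C$.

We group the remaining terms by $i$, $j$ and the cube $R=Q_{m+i}$. If $R\in\D_n$, then $m=n-i$. The point $y$ lies in $R$, and $x$ lies in a cube of volume at most $3^d2^{id}|R|$. By the two marginal bounds, these pairs have $\pi_j$-measure at most $3^d2^{d\min(i,j)}|R|$. Lemma~\ref{lem:weights} with $s=g_R$ shows that all terms belonging to $R$ contribute at most $Cg_R^p|R|$.

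With \eqref{eq:packing} we conclude that the left-hand side of \eqref{eq:key} is at most $C(H(\pi)+\|\nabla b\|_{L^p}^p)$. Replacing $b$ by $sb$ and optimizing over $s>0$ gives \eqref{eq:key}.
\end{proof}

\subsection{A Necessary Condition}

\begin{theorem}[Propagation of the profile]\label{thm:nec}
For all images $u$ and $v$,
\[
W_p(u)\le C\big(1+W_p(v)+D_p(u,v)\big).
\]
\end{theorem}

\begin{proof}
We have $\theta_Q(\one_{\{u=\gamma\}})\le\theta_Q(u)$ for each $\gamma$. Also, $\theta_Q(u)$ is the sum of the numbers $\theta_Q(\one_{\{u=\gamma\}})$ over all $\gamma$ except a most frequent one. Since $c_p$ is monotone and subadditive, it suffices to treat $u=\one_E$ and $v=S(u,b)$ with $b$ admissible.

\emph{Step 1: a coupling adapted to $u$.} Fix $N$ and $j$. Let $\mu$ and $\nu$ be the measures with densities $\one_{\Omega\setminus E}$ and $2^{jd}\one_E$. We visit the cubes of the generations $N,N-1,\dots,0$ in this order. At a cube $Q$, let $\mu'$ and $\nu'$ be the parts of $\mu$ and $\nu$ in $Q$ which have not yet been used as marginals. If both are nonzero, we add
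\[
\frac{\mu'\otimes\nu'}{\max(\mu'(Q),\nu'(Q))}
\]
to our measure. This uses up one of the two parts. So $Q\times Q$ receives at least the mass $\min(\mu(Q),\nu(Q))$.

We repeat the construction with $E$ and $\Omega\setminus E$ interchanged and let $\pi_j$ be the sum of the two measures. Then $\pi=\sum_j\kappa_j\pi_j$ is a coupling concentrated on $\{u(x)\ne u(y)\}$, and
\[
\pi_j(Q\times Q)\ge\tfrac12|Q|\min(1,2^{jd}\theta_Q(u))\qquad\text{for }Q\in\D_n,\ n\le N.
\]
Since $L\ge n+1$ on $Q\times Q$ for $Q\in\D_n$, we get
\begin{equation}\label{eq:start}
\sum_{n\le N}(n+1)^{p-1}\sum_{Q\in\D_n}|Q|\,c_{p,K}(\theta_Q(u))\le2H(\pi).
\end{equation}

\emph{Step 2: transport.} Let $\pi^t$ be the push-forward of $\pi$ under $\Phi_t\times\Phi_t$. It is again a coupling. Its density is bounded uniformly in $t$, and hence so is $H(\pi^t)$. Put $\xi(t)=\Phi_t(x)-\Phi_t(y)$. By Lemma~\ref{lem:key} and Fubini's theorem, $\int_0^1|\dot\xi|/|\xi|\,dt<\infty$ for $\pi$-almost all $(x,y)$. For these pairs $\xi$ never vanishes and $\log|\xi|$ is absolutely continuous. Applying Lemma~\ref{lem:key} once more, we see that $H(\pi^t)$ is absolutely continuous with
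\[
\Big|\frac d{dt}H(\pi^t)\Big|\le C\|\nabla b(t)\|_{L^p}\,H(\pi^t)^{1-1/p}.
\]
Therefore
\begin{equation}\label{eq:middle}
H(\pi)^{1/p}\le H(\pi^1)^{1/p}+C\cost(b).
\end{equation}

\emph{Step 3: the final time.} The coupling $\pi^1$ is concentrated on $\{v(x)\ne v(y)\}$. In such a pair in $Q\times Q$, one point does not carry the most frequent value of $v$ in $Q$. Hence
\[
\pi^1_j(Q\times Q)\le|Q|\min\big(1,(1+2^{jd})\theta_Q(v)\big).
\]
If $|x-y|_\infty\le2^{-m}$, then $x$ and $y$ lie in the same cube of generation $\lfloor m/2\rfloor$, unless $x$ belongs to a set of measure $C2^{-m/2}$. With \eqref{eq:cpk} this gives
\[
H(\pi^1)\le C\sum_{m\ge0}(m+1)^{p-1}\big(a_{\lfloor m/2\rfloor}(v)+2^{-m/2}\big)\le C\big(1+W_p(v)^p\big).
\]
We combine this with \eqref{eq:start} and \eqref{eq:middle}. Letting first $K\to\infty$ and then $N\to\infty$ proves the claim.
\end{proof}

\section{Construction of Flow Fields}

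We now build fields from exchanges of dyadic cubes. An \emph{$n$-permutation} is a map which permutes the cubes of $\D_n$ by translations. It is also an $n'$-permutation for every $n'\ge n$.

An admissible field is called \emph{regular} if it lies in $L^1(0,1;W^{1,\infty})$ and vanishes outside a compact subset of $\Omega$. The time-one maps of regular fields are called \emph{regular maps}. They form a group of measure-preserving homeomorphisms. For a measure-preserving bijection $T$ of $\Omega$ we set
\[
\|T\|_\delta=\inf\{\cost(b):b\text{ regular},\ |\{\Phi_1\ne T\}|\le\delta\},\qquad \|T\|=\sup_{\delta>0}\|T\|_\delta.
\]
Concatenation and Lemma~\ref{lem:basic}(c) give
\begin{equation}\label{eq:compose}
\|TT'\|_{\delta+\delta'}\le\|T\|_\delta+\|T'\|_{\delta'},\qquad D_p(u,u\circ T^{-1})\le\|T\|.
\end{equation}
Suppose that $T$ acts as rescaled copies of maps $T_k$ in finitely many disjoint cubes of total volume at most $\eta$, and as the identity elsewhere. Then the proof of Lemma~\ref{lem:basic}(b) gives
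\begin{equation}\label{eq:parallel}
\|T\|_{\eta\delta}\le\eta^{1/p}\max_k\|T_k\|_\delta.
\end{equation}

\subsection{Permutations of Cubes}

We write $tQ$ for the cube concentric with $Q$ whose side is $t$ times as long. The first lemma is classical, see Brenier and Gangbo \cite{BG}. We include the short proof.

\begin{lemma}\label{lem:smooth}
For every $n$-permutation $T$ and every $t<1$ there is a regular map which equals $T$ on $tQ$ for all $Q\in\D_n$.
\end{lemma}

\begin{proof}
It suffices to exchange two cubes with a common face, say normal to the $x_1$-axis. This exchange is a half-turn of their union in the $(x_1,x_2)$-plane, followed by half-turns of the two cubes. So we only need to realize the half-turn of a box $\{|x_i|<l_i\}$ on a given compact subset, by a field compactly supported in the box.

For large $k$, the function $\Psi=((x_1/l_1)^{2k}+(x_2/l_2)^{2k})^{1/k}$ is smaller than $1$ on that subset. It is even and $2$-homogeneous. Hence the field $(-\partial_2\Psi,\partial_1\Psi,0,\dots,0)$ is Lipschitz, its orbits have a common period, and half a period produces the half-turn. Multiplying by cutoff functions of $\Psi$ and of $(x_3,\dots,x_d)$ keeps the field divergence-free and gives the claim.
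\end{proof}

The cost of these maps is not controlled as $t\to1$. We remove the error by a commutator. The argument uses that maps with disjoint supports commute, a device familiar from the study of homeomorphism groups \cite{Ep}.

\begin{lemma}\label{lem:exact}
Every $3$-permutation $\sigma$ satisfies $\|\sigma\|\le C$.
\end{lemma}

\begin{proof}
A \emph{layer of volume $\eta$} is a map which acts as a rescaled $3$-permutation in each of finitely many disjoint cubes of total volume at most $\eta$, and as the identity elsewhere.

\emph{Step 1.} We claim that an $n$-permutation $T$ which moves a set of volume $\eta\le2^{-d}$ is a composition of regular maps and at most $6\cdot4^d$ layers of volume $2^d\eta$.

A permutation is a product of two involutions, each of which moves only elements moved by the permutation. So let $T$ exchange disjoint pairs $P_k,P_k'\in\D_n$. There are at most $2^{(n-1)d}$ pairs. Hence some $n$-permutation places $P_k$ and $P'_k$ in a common cube $R_k\in\D_{n-1}$, with distinct $R_k$. By Lemma~\ref{lem:smooth}, a regular map $\Phi$ agrees with it on $\frac12Q$ for all $Q\in\D_n$.

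Divide each $P_k$ and $P'_k$ into $4^d$ subcubes, and fix the position of one subcube inside the concentric half cube. Let $\Lambda$ be the layer on $\bigcup_k R_k$ which exchanges, for every $k$, the $\Phi$-images of the two subcubes in this position. Then $\Phi^{-1}\Lambda\Phi$ exchanges these subcubes and fixes all other points. Conjugation with a layer on $\bigcup_k(P_k\cup P_k')$ gives the same for any other position. The involution $T$ is the composition of these $4^d$ maps, each of which contains at most three layers.

\emph{Step 2.} We claim that there is $N_0=N_0(d)$ such that, for every $\eta>0$, each $3$-permutation is a composition of regular maps and at most $N_0$ layers of volume $\eta$.

It suffices to treat the exchange $\sigma$ of two cubes $P,P'\in\D_3$. Split both cubes into a lower and an upper half. Let $\alpha$ exchange the two lower halves, and let $\beta$ exchange the lower with the upper half in both cubes. These are $4$-permutations, and $\sigma=\alpha\beta\alpha^{-1}\beta^{-1}$. For small $\varepsilon=2^{-k}$ let
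\[
Z=\Omega\setminus\bigcup_{Q\in\D_4}(1-\varepsilon)Q.
\]
This set is a union of cubes of generation $n=k+5$. It is invariant under $\alpha$ and $\beta$, and $|Z|\le d\varepsilon$. Choose a union $Z'$ of equally many cubes of $\D_n$ outside $Z\cup P\cup P'$. Let $\tau$ be an involutive $n$-permutation which exchanges $Z$ with $Z'$ and fixes all other points.

By Lemma~\ref{lem:smooth} there are regular maps $F$ and $G$ which equal $\alpha$ and $\beta$ outside $Z$. Being bijective, they map $Z$ onto itself. Put $\tilde G=\tau G\tau$. Both $F$ and $\tilde G$ preserve each of the three sets $Z$, $Z'$ and $\Omega\setminus(Z\cup Z')$. On $Z$ the map $\tilde G$ is the identity. On $Z'$ the map $F$ is the identity. On the third set $F=\alpha$ and $\tilde G=\beta$. Consequently
\[
\sigma=F\tilde GF^{-1}\tilde G^{-1}\sigma_Z,
\]
where $\sigma_Z$ equals $\sigma$ on $Z$ and the identity elsewhere. Apart from regular maps, this product contains five $n$-permutations, and each of them moves a volume of at most $2d\varepsilon$. Step 1 gives the claim.

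\emph{Step 3.} Fix $\eta$ with $N_0\eta^{1/p}\le\frac12$, so that also $N_0\eta\le\frac12$. Fix a decomposition as in Step 2 for each of the finitely many $3$-permutations. Let $C_0$ bound the total cost of the regular maps in each decomposition. Put $\Gamma(\delta)=\max_\sigma\|\sigma\|_\delta$. By \eqref{eq:compose} and \eqref{eq:parallel},
\[
\Gamma(\delta/2)\le C_0+\tfrac12\Gamma(\delta).
\]
Since $\Gamma(1)=0$ and $\Gamma$ is monotone, $\Gamma(\delta)\le2C_0$ for all $\delta>0$.
\end{proof}

Let $n\ge3$. Two cubes of $\D_n$ with a common face lie in a cube made of $8^d$ cubes of $\D_n$. By \eqref{eq:parallel}, their exchange $T$ satisfies
\begin{equation}\label{eq:short}
\|T\|\le C2^{-nd/p}.
\end{equation}
By \eqref{eq:compose}, the same bound holds for two cubes at distance at most a fixed multiple of $2^{-n}$. We call such exchanges \emph{short}. It also follows that $\|T\|$ is finite for every $n$-permutation $T$.

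\subsection{Exchange of Distant Cubes}

\begin{lemma}\label{lem:long}
The exchange $T$ of any two cubes of $\D_n$ satisfies $\|T\|\le C\,c_p(2^{-nd})^{1/p}$.
\end{lemma}

\begin{proof}
Since $c_p(\theta)\ge c_p(1)\theta$, the bound holds for short exchanges. We may therefore assume that $r=\sqrt d\,2^{-n}\le1/100$. Let $o$ be the centre of $\Omega$, and let $O\in\D_n$ have $o$ as a vertex. Every exchange is a product of at most three exchanges involving $O$. So let $T$ exchange $O$ with a cube $P$ with centre $x_0$. After conjugating with a short exchange we may assume that $\dist(x_0,\partial\Omega)\ge4r$. We may also assume that $|x_0-o|>8r$, since otherwise $T$ is short.

Put $e=(x_0-o)/|x_0-o|$ and choose $P'\in\D_n$ whose closure contains $o+5re$. Let $z(s)=x_0+s\nu$, $0\le s\le\ell$, $|\nu|=1$, be the segment from $x_0$ to the centre of $P'$. Then
\[
(z(s)-o)\cdot e\ge4r+\ell-s,\qquad \dist(z(s),\partial\Omega)\ge4r+\frac s{2\sqrt d}.
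\]
Indeed, both inequalities hold at $s=0$ and $s=\ell$, and the left-hand sides are concave in $s$. Hence the closed ball around $z(s)$ with radius
\[
\rho=\rho(s)=2r+\frac{\min(s,\ell-s)}{2\sqrt d}
\]
lies in $\Omega\setminus\overline O$.

Fix a smooth $\psi$ with $\psi=1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$. For $p<d$, $p=d$ and $p>d$, respectively, let
\[
\chi(x)=\psi\Big(\frac{|x|}r-1\Big),\qquad \chi(x)=\psi\Big(\frac{\log(|x|/r)}{\log(\rho/r)}\Big),\qquad \chi(x)=\psi\Big(\frac{2|x|}\rho-1\Big).
\]
Define the field $h^s$ by
\[
h^s_i(x)=\frac1{d-1}\sum_k\partial_k\big(\chi(x)(\nu_ix_k-\nu_kx_i)\big).
\]
It is divergence-free, equals $\nu$ for $|x|<r$, and vanishes for $|x|\ge\rho$. Since $|\nabla h^s|\le C(|\nabla\chi|+|x||\nabla^2\chi|)$, the norm $\|\nabla h^s\|_{L^p}$ is bounded in the three cases by
\[
Cr^{d/p-1},\qquad C(\log(\rho/r))^{1/d-1},\qquad C\rho^{d/p-1}.
\]
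In each case $\int_0^\ell\|\nabla h^s\|_{L^p}\,ds\le Cc_p(2^{-nd})^{1/p}$. For $p=d$ we use here that $\rho(s)\ge\sqrt r$ outside a set of length $C\sqrt r$.

The flow of $h^s(x-z(s))$ over $0\le s\le\ell$ gives a regular map $\Phi$ with this cost. It translates $P$ onto $P'$ and fixes $O$ pointwise. Thus $T=\Phi^{-1}T'\Phi$, where $T'$ is the short exchange of $P'$ and $O$.
\end{proof}

\subsection{Hierarchical Method}

Put $q'=2^dq$. We call an image \emph{simple} if it has at most $q'$ mixed cubes in each generation.

\begin{lemma}\label{lem:merge}
If $u$ and $v$ are simple and have the same histogram, then $D_p(u,v)\le C\,c_p(\theta_\Omega(u))^{1/p}$.
\end{lemma}

\begin{proof}
Fix $M$ with $2^{(M-1)d}\ge2q'$, and put $\Omega_k=(0,2^{-k})^d$. We say that two images with the same histogram are \emph{in state $k$} if they agree outside $\Omega_k$ and each has at most $q'$ mixed cubes in every generation from $k+M$ on.

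Let $u_k,v_k$ be in state $k$, and consider the $2^{Md}$ cubes of generation $k+M$ in $\Omega_k$. We pair pure cubes of $u_k$ with pure cubes of $v_k$ of the same grey value as long as this is possible. The histograms in $\Omega_k$ agree. Hence the volume of the unpaired pure cubes of $u_k$ is at most the volume of the mixed cubes of $v_k$. So at most $2q'$ cubes of $u_k$ remain unpaired, and equally many of $v_k$.

In each image we now permute the $2^{Md}$ cubes so that the unpaired cubes lie in $\Omega_{k+1}$ and paired cubes occupy equal positions. The new images $u_{k+1},v_{k+1}$ are in state $k+1$. By \eqref{eq:compose} and \eqref{eq:parallel}, this step costs at most $C2^{-kd/p}$. If we iterate, both sequences converge in $L^1$ to the same image. Lemma~\ref{lem:basic} then gives
\begin{equation}\label{eq:state}
D_p(u_k,v_k)\le C2^{-kd/p}.
\end{equation}

Let $\theta=\theta_\Omega(u)$. The case $\theta=0$ is trivial. If $\theta>2^{-Md}$, we apply \eqref{eq:state} with $k=0$. Otherwise choose $n\ge M$ with $2^{-(n+1)d}<\theta\le2^{-nd}$. In each of the two images, all but at most $q'+1$ cubes of $\D_n$ are pure and carry the most frequent grey value. We bring the exceptional cubes into $\Omega_{n-M}$ by at most $q'+1$ exchanges. The resulting images are in state $n-M$. By Lemma~\ref{lem:long}, \eqref{eq:state} and the concavity of $c_p$,
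\[
D_p(u,v)\le Cc_p(2^{-nd})^{1/p}+C2^{-nd/p}\le Cc_p(\theta)^{1/p}.\qedhere
\]
\end{proof}

Let $u^{(n)}$ be obtained from $u$ by sorting separately in every cube of $\D_n$, after rescaling the cube to $\Omega$. Then $u^{(0)}=u^*$. In each $Q\in\D_n$ the images $u$ and $u^{(n)}$ have the same histogram, so
\begin{equation}\label{eq:error}
|\{u\ne u^{(n)}\}|\le2\Theta_n(u).
\end{equation}

\begin{theorem}[Exact matching]\label{thm:suf}
For every image $u$ and every $N\ge1$,
\[
D_p(u^{(N)},u^*)\le C\sum_{n<N}a_n(u)^{1/p},\qquad D_p(u,u^*)\le C\,V_p(u).
\]
In particular, $D_p(u,v)\le C(V_p(u)+V_p(v))$ whenever $u$ and $v$ have the same histogram.
\end{theorem}

\begin{proof}
Let $Q\in\D_n$. The restrictions of $u^{(n)}$ and $u^{(n+1)}$ to $Q$, rescaled to $\Omega$, are simple. Both have the histogram of the rescaled restriction of $u$. Lemmas~\ref{lem:merge} and \ref{lem:basic}(b) give
\[
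D_p(u^{(n+1)},u^{(n)})^p\le C\sum_{Q\in\D_n}|Q|\,c_p(\theta_Q(u))=Ca_n(u).
\]
The triangle inequality proves the first bound. The second follows from \eqref{eq:error} and Lemma~\ref{lem:basic}(c).
\end{proof}

Theorems~\ref{thm:nec} and \ref{thm:suf} together prove \eqref{eq:main}.

\section{Consequences for Image Interpolation}

\subsection{The Critical Exponent of an Image}

\begin{corollary}\label{cor:crit}
For every image $u$, with the convention $\sup\emptyset=1$,
\[
\sup\{p>1:D_p(u,u^*)<\infty\}=\sup\Big\{p>1:\sup_nn^pa_{n,p}(u)<\infty\Big\}.
\]
If $u$ is constant on the cubes of $\D_N$, $N\ge2$, then
\[
cW_p(u)-C\le D_p(u,u^*)\le C\min\big(N,\ (\log N)^{1-1/p}\,W_p(u)\big).
\]
\end{corollary}

\begin{proof}
If $D_p(u,u^*)<\infty$, then $W_p(u)<\infty$. The profile is nonincreasing, so $n^pa_{n,p}(u)$ is bounded. Conversely, let $n^pa_{n,p}(u)$ be bounded and $1<s<p$. The function $c_s$ is bounded by a multiple of $c_p$. Hence $a_{n,s}(u)^{1/s}=O(n^{-p/s})$ and $V_s(u)<\infty$.

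If $u$ is constant on the cubes of $\D_N$, then $a_n(u)=0$ for $n\ge N$. The upper bounds follow from $a_n\le1$ and from H\"older's inequality.
\end{proof}

\begin{remark}
The function $c_p$ is the correct gauge. Let $u$ be the indicator function of a set which consists of one cube of $\D_{N+j}$ in each cube of $\D_N$, where $N,j\ge1$. Put $\theta=2^{-jd}$. Then $a_n=c_p(\theta)$ for $n\le N$, and $a_{N+i}\le C2^{-i}c_p(\theta)$ for $i\ge1$. So \eqref{eq:main} shows that $1+D_p(u,u^*)$ is comparable to $1+Nc_p(\theta)^{1/p}$, uniformly in $N$ and $\theta$.
\end{remark}

\subsection{Images of Bounded Variation}

Let $u\in BV(\Omega)$ be an image. All grey values but one have distance at least $c$ from the mean $u_Q$. The Poincar\'e inequality therefore gives $|Q|\theta_Q(u)\le C2^{-n}|Du|(Q)$ for $Q\in\D_n$, and hence
\begin{equation}\label{eq:bv}
\Theta_n(u)\le C2^{-n}|Du|(\Omega).
\end{equation}

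Our counterexample has a cube of side $8^{-n}$ at the centre of each cube of $\D_n$:
\begin{equation}\label{eq:E}
E=\bigcup_{n\ge1}E_n,\qquad E_n=\bigcup_{Q\in\D_n}4^{-n}Q.
\end{equation}
The set $E_n$ has volume $4^{-nd}$ and perimeter $2d\,2^{-n(2d-3)}$. Thus $E$ has finite perimeter and $|E|\le1/15$. Let $E^0\subset\Omega$ be a cube with $|E^0|=|E|$.

\begin{theorem}[Threshold for $BV$ images]\label{thm:bv}
\begin{enumerate}
\item[(a)] Let $1<p<d$. If the images $u,v:\Omega\to\mathcal G$ lie in $BV(\Omega)$ and have the same histogram, then
\[
D_p(u,v)\le C\log\big(2+|Du|(\Omega)+|Dv|(\Omega)\big).
\]
\item[(b)] Let $d\le p<\infty$. If $b$ is admissible and $\|S(\one_{E^0},b)-\one_E\|_{L^1}\le\delta$ with $0<\delta<1$, then
\begin{equation}\label{eq:blowup}
\cost(b)^p\ge c\log(1/\delta)-C.
\end{equation}
In particular, no admissible field transports $\one_{E^0}$ to $\one_E$.
\end{enumerate}
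\end{theorem}

\begin{proof}
(a) By \eqref{eq:jensen} and \eqref{eq:bv},
\[
V_p(u)\le\sum_{n\ge0}\min\big(1,C2^{-n}|Du|(\Omega)\big)^{1/p-1/d}\le C\log(2+|Du|(\Omega)).
\]
The same holds for $v$, and Theorem~\ref{thm:suf} applies.

(b) Write $S(\one_{E^0},b)=\one_{E'}$, so that $|E'|=|E|$. Let $n\ge1$ satisfy $4^{-nd}\ge8\delta$. The cubes $Q\in\D_n$ with $|E'\cap Q|>\frac12|Q|$ have total volume at most $2|E'|\le\frac14$. If $|E'\cap Q|<\frac124^{-nd}|Q|$, then $|(E\setminus E')\cap Q|>\frac124^{-nd}|Q|$. So the cubes with this property have total volume at most $2\delta4^{nd}\le\frac14$. All other cubes satisfy $\theta_Q(\one_{E'})\ge\frac124^{-nd}$. Since $p\ge d$, we obtain
\[
(n+1)^{p-1}a_n(\one_{E'})\ge\tfrac12(n+1)^{p-1}c_p\big(\tfrac124^{-nd}\big)\ge c.
\]
Summing over these $n$ gives $W_p(\one_{E'})^p\ge c\log(1/\delta)-C$. On the other hand $a_n(\one_{E^0})\le C2^{-n}$, so $W_p(\one_{E^0})\le C$. Theorem~\ref{thm:nec} yields \eqref{eq:blowup}.
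\end{proof}

\subsection{Dependence on the Regularization Parameter}

We return to the $H^1$ model. Let $p=2$ and consider, on admissible fields,
\[
J_\lambda(b)=\frac12\|S(u,b)-v\|_{L^2}^2+\frac\lambda2\int_0^1\|\nabla b(t)\|_{L^2}^2\,dt.
\]

\begin{theorem}[The $H^1$ model]\label{thm:tik}
Let $u,v:\Omega\to\mathcal G$ lie in $BV(\Omega)$ and have the same histogram, and let $0<\lambda\le\frac12$. Here the constants may also depend on $u$ and $v$.
\begin{enumerate}
\item[(a)] If $d\ge3$, then $\inf J_\lambda\le C\lambda$.
\item[(b)] If $d=2$, then $\inf J_\lambda\le C\lambda\log(1/\lambda)$.
\item[(c)] Let $d=2$, $u=\one_{E^0}$ and $v=\one_E$ with $E$ from \eqref{eq:E}. Then $\inf J_\lambda\ge c\lambda\log(1/\lambda)$ for small $\lambda$. The mismatch $\|S(u,b)-v\|_{L^2}$ has infimum zero over the admissible fields, and this infimum is not attained.
\end{enumerate}
\end{theorem}

\begin{proof}
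Part (a) follows from Theorem~\ref{thm:bv}(a) and Lemma~\ref{lem:basic}(a).

For (b), \eqref{eq:jensen} and \eqref{eq:bv} give $a_n(u)+a_n(v)\le C/(n+1)$. By Theorem~\ref{thm:suf} and Lemma~\ref{lem:basic}(a) there is a field $b$ with $S(u^{(N)},b)=v^{(N)}$ and $\|\nabla b(t)\|_{L^2}\le C\sqrt N$. Its flow preserves measure, so \eqref{eq:error} and \eqref{eq:bv} give
\[
\|S(u,b)-v\|_{L^2}\le\|u-u^{(N)}\|_{L^2}+\|v-v^{(N)}\|_{L^2}\le C2^{-N/2}.
\]
Thus $J_\lambda(b)\le C(2^{-N}+\lambda N)$, and we choose $N=\lceil\log_2(1/\lambda)\rceil$.

For (c), let $b$ satisfy $J_\lambda(b)\le\frac12\sqrt\lambda$. The images are binary, so \eqref{eq:blowup} applies with $\delta=\sqrt\lambda$. For small $\lambda$ it gives
\[
\int_0^1\|\nabla b\|_{L^2}^2\,dt\ge\cost(b)^2\ge c\log(1/\lambda).
\]
Hence $\inf J_\lambda\ge\min(\frac12\sqrt\lambda,\,c\lambda\log(1/\lambda))$, which proves the lower bound. The last statement follows from (b) and Theorem~\ref{thm:bv}(b).
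\end{proof}

\section{Conclusion and Outlook}

For $BV$ images on a cube with finitely many grey values, the histogram is the only obstruction to exact interpolation precisely when $p<d$. So $H^1$ fields suffice for volume images, whereas in the plane they do not. For the pair in Theorem~\ref{thm:tik}(c), the unregularized problem behind the second algorithm of \cite{CL} has no minimizer in $L^2(0,1;H^1_0)$. The remedy suggested in \cite{CL} for the rigidity of $H^1$ fields is to allow $BV$ fields. For exact matching of the planar images considered here, any exponent $1<p<2$ is already enough.

Several questions remain open. We have not found a single condition which is both necessary and sufficient for fixed $p$: the estimate \eqref{eq:main} does not decide images with $W_p<\infty=V_p$. For images with a continuum of grey values, Theorem~\ref{thm:nec} applies to every level set, but the constant in Theorem~\ref{thm:suf} depends on $q$. We also do not claim that the intermediate images of our construction lie in $BV$. Finally, the endpoint $p=1$ needs a different lower bound, since there the logarithmic mixing estimate fails on the torus \cite{BC}.

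\end{document}
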